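# Efficiency bounds in panel data with interactive effects and unrestricted covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel with interactive effects, weighting by an estimated sparse error covariance matrix removes the cross-sectional correlation bias and delivers the GLS variance. We ask how much of this is owed to sparsity. The bias can be removed without it. Under a standard non-collinearity condition, we construct a $\sqrt{NT}$-consistent estimator with no asymptotic bias under heteroskedasticity and weak serial and cross-sectional correlation of arbitrary form, whatever the relative size of $N$ and $T$. Part of the efficiency does depend on sparsity. Without it, the efficiency bound is the GLS bound with the factors replaced by their conditional means given the regressors. If serial correlation is also unrestricted, the loadings are replaced in the same way. The bound is sharp, and a feasible estimator attains it when $N=o(T)$.

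*Keywords:* Interactive effects; Cross-sectional correlation; Serial correlation; Sparsity; Incidental parameters; Efficiency bound

## 1. Introduction

Consider the panel regression

$$Y=X(\beta_0)+\Lambda F'+U,\qquad X(\beta)=\sum_{l=1}^d\beta_lX_l. \tag{1.1}$$

The outcome $Y$, the regressors $X_l$ and the errors $U=(u_1,\dots,u_T)$ are $N\times T$ matrices. The loadings $\Lambda$ are $N\times r$ and the factors $F=(f_1,\dots,f_T)'$ are $T\times r$. Only $Y$ and the $X_l$ are observed, and $d$ and $r$ are fixed and known.

The least squares, or principal components (PC), estimator of Bai (2009) has a bias of order $1/N$ from cross-sectional correlation and one of order $1/T$ from serial correlation. Bai and Liao (2017) exclude serial correlation and assume that $\Sigma_u=\operatorname{var}(u_t)$ is sparse. Weighting by a thresholded covariance estimator, they obtain $\sqrt{NT}(\widehat\beta-\beta_0)\to^d\mathcal N(0,\Gamma^{-1})$, where

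$$\Gamma_{lm}=\operatorname{plim}\frac1{NT}\operatorname{tr}\big[X_l'A(\Sigma_u^{-1},\Lambda)X_mM_F\big],\qquad A(K,L)=K-KL(L'KL)^{-1}L'K. \tag{1.2}$$

Here $M_F=I-P_F$, and $P_F$ projects on the columns of $F$.

Sparsity appears there as a device for estimating a large matrix from few periods. One might therefore expect it to be dispensable when $T$ is much larger than $N$. This paper determines what is lost when it is dropped.

### 1.1. Overview of the results

Our first result is that removing the bias requires no model for the error covariance. We construct an estimator satisfying

$$\sqrt{NT}(\widehat\beta-\beta_0)=D^{-1}g+o_P(1), \tag{1.3}$$

where $D$ is nonrandom and $g$ is linear in $U$ with bounded variance. We assume only bounds on the operator norms of $U$ and of its $NT\times NT$ covariance matrix. The dimensions may diverge at any rates, and no bias correction is made. If the errors are independent along one dimension, clustered standard errors are valid.

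Our second result is that $\Gamma^{-1}$ is generally unattainable without sparsity, however large $T$ is. Write $\bar F=E(F\mid X)$ and $\bar\Lambda=E(\Lambda\mid X)$. The relevant information matrix is

$$(\Gamma_*)_{lm}=\lim\frac1{NT}\operatorname{tr}\big[X_l'A(\Sigma_u^{-1},\bar\Lambda)X_mM_{\bar F}\big]. \tag{1.4}$$

When the errors are known to be i.i.d. over time, the loadings are held fixed, so $\bar\Lambda=\Lambda$. In the Gaussian setting of Section 5, no correctly centered estimator has a variance below $\Gamma_*^{-1}$. If $N=o(T)$, the same matrix is a local minimax bound for all estimators. Our estimator attains the bound.

With one factor and fixed loadings, the comparison is

$$\Gamma=\pi\,\Gamma_*+(1-\pi)\,\Gamma_0. \tag{1.5}$$

Here $\Gamma_0$ is the information when the loadings are known, and $\pi$ is the share of the factor's second moment explained by the regressors. The ratio $\Gamma/\Gamma_*$ can equal one, and it can be arbitrarily large. For some regressors of low rank, $\Gamma>0=\Gamma_*$, and the bias cannot be removed.

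### 1.2. Technical contributions

The lower bound comes from an identification failure. Suppose the unpredictable part of $f_t$ has variance $C_F$. Then the data reveal $\Lambda C_F\Lambda'+\Sigma_u$, and a small change in $\Lambda$ can be offset exactly by a dense change in $\Sigma_u$. Sparsity forbids this offset. Without it, the loadings can be located to the required precision only through the conditional mean $\Lambda\bar F'$.

The estimator uses matrices of the form $A(K,L)$ on both sides of the regressors. The bias is controlled by the traces of the weights $K$. We therefore choose weights that have small trace but leave the regressors unchanged.

Two difficulties arise. First, the factors may be almost orthogonal to the regressors, which makes $F'KF$ nearly singular. We handle this by putting a floor under the eigenvalues of $K$ that at most doubles its trace. Second, the regressors may have full rank. We split them into a piece of small rank and a piece of small operator norm, and one inequality controls both.

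### 1.3. The literature

Bai (2009) and Moon and Weidner (2017) correct the bias analytically, which requires enough structure to estimate it.

The closest antecedent of our estimator is Higgins (2021). He projects the model on the column space of the regressors before applying PC, and we borrow this idea. His transformation requires $dT\le N$, or the transposed condition. His expansion assumes that the projected loadings are strong, and his unbiasedness results under general dependence concern panels with one dimension much larger than the other. Earlier forms of the idea include reduced rank regression (Anderson, 1951), the invariance argument of Chamberlain and Moreira (2009), and the moment conditions of Ahn et al. (2013).

Cui et al. (2022) avoid the bias when the regressors have a factor structure, by using only their idiosyncratic part. The usefulness of instruments with small operator norm is shown by Armstrong et al. (2022). Juodis and Sarafidis (2022) give a moment estimator free of incidental parameter bias. Freeman and Kristensen (2026) and Chen and Freeman (2026) use sample splitting. Several of these papers allow weak factors or regressors that are not strictly exogenous, which we do not. To our knowledge, none obtains (1.3) for general regressors, unstructured dependence in both dimensions, and all panel shapes.

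Iwakura and Okui (2014) and Bai (2023) derive efficiency bounds under restricted error covariances. We are not aware of an earlier large-panel bound with the covariance unrestricted.

Section 2 defines the estimator, Section 3 lists the assumptions, and Section 4 gives the limiting distribution. Section 5 treats efficiency and Section 6 concludes. The Appendix contains the proofs.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $s=\sqrt{NT}$ and $n=\min(N,T)$. Limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $(N,T)$.

## 2. Estimation using the regressors' covariance matrices

### 2.1. The instruments

For an orthogonal projection $P$ on $\mathbb R^m$, define

$$k(P)=\max\{\operatorname{rank}P,1\},\qquad K(P)=P+\frac{k(P)}m(I_m-P).$$

Let $P_1$ and $P_2$ be orthogonal projections on $\mathbb R^N$ and $\mathbb R^T$ that depend only on the regressors. Split each regressor into

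$$X_l^P=P_1X_lP_2,\qquad X_l^Q=X_l-X_l^P.$$

Let $Q_1$ project on the span of all columns of $X_1^Q,\dots,X_d^Q$, and let $Q_2$ project on the span of all their rows. For matrices $L$ ($N\times r$) and $R$ ($T\times r$) of rank $r$, define

$$Z_l(L,R)=A(K(P_1),L)\,X_l^P\,A(K(P_2),R)+A(K(Q_1),L)\,X_l^Q\,A(K(Q_2),R). \tag{2.1}$$

This instrument depends only on the column spaces of $L$ and $R$. It satisfies $L'Z_l=0$ and $Z_lR=0$.

### 2.2. The main algorithm

**Algorithm A**

1. Let $b_0$ be the PC estimator. It minimizes $\|Y-X(b)-\Theta\|_F$ over $b$ and matrices $\Theta$ of rank at most $r$.
2. Given $b_j$, let $\widehat L$ and $\widehat R$ contain the $r$ leading left and right singular vectors of $Y-X(b_j)$.
3. Let $b_{j+1}$ solve the linear equations $\langle Z_l(\widehat L,\widehat R),Y-X(b)\rangle=0$, $l\le d$. If the system is singular, set $b_{j+1}=b_j$.
4. Repeat steps 2 and 3, and return $\widehat\beta=b_J$ with $J=\lceil\log_2(NT)\rceil$.

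### 2.3. Choosing $P_1$ and $P_2$

Put $k_j=k(P_j)$. The accuracy of (1.3) is governed by

$$\rho=\eta+\sqrt{k_1/T}+\sqrt{k_2/N},\qquad \eta=\max_l\|X_l^Q\|/s. \tag{2.2}$$

Note that $\rho\ge n^{-1/2}$.

As a default, let $P_1$ and $P_2$ project on the eigenvectors of $\sum_lX_lX_l'$ and $\sum_lX_l'X_l$ whose eigenvalues exceed $n^{-1/2}\sum_l\|X_l\|_F^2$. Then $k_j\le\sqrt n$, and

$$\|X_l^Q\|\le\|(I-P_1)X_l\|+\|X_l(I-P_2)\|\le2n^{-1/4}\Big(\sum_m\|X_m\|_F^2\Big)^{1/2}.$$

Hence $\rho=O(n^{-1/4})$ for every design with $\|X_l\|_F=O(s)$. When $N=o(T)$, the choice $P_1=I_N$ also gives $\rho\to0$.

## 3. Assumptions

Until Section 5 we condition on $(X_l,\Lambda,F)$ and treat them as nonrandom. All objects may change with $(N,T)$.

**Assumption 3.1.** $EU=0$, the matrix $\Omega=\operatorname{var}(\operatorname{vec}U)$ satisfies $\|\Omega\|\le C$, and $\|U\|=O_P(\sqrt{\max(N,T)})$.

**Remark 3.1.** No sparsity, ordering, stationarity or separability is imposed on $\Omega$. For Gaussian errors, the bound on $\|U\|$ follows from the bound on $\|\Omega\|$ by the usual net argument.

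**Assumption 3.2.** The eigenvalues of $\Lambda'\Lambda/N$ and $F'F/T$ lie in $[c,C]$.

**Assumption 3.3.** $\|X_l\|_F\le Cs$ for each $l$, and

$$\|M_LX(\alpha)M_R\|_F\ge cs\|\alpha\|$$

for all $\alpha\in\mathbb R^d$, all $N\times r$ matrices $L$ and all $T\times r$ matrices $R$. If $P_1=I_N$, the inequality is required only for $L=\Lambda$.

**Remark 3.2.** The general form is the non-collinearity condition of Moon and Weidner (2015). The form with $L=\Lambda$ is Assumption 3.3 of Bai and Liao (2017), with a uniform constant. Both permit regressors of bounded rank, such as staggered treatment indicators with enough cohorts.

**Assumption 3.4.** $\rho\to0$.

The default projections always satisfy this condition. The last assumption is used only for standard errors. A subscript $t$ denotes the $t$th column of a matrix.

**Assumption 3.5.** (i) The $u_t$ are independent over $t$, $\operatorname{var}(u_t)\ge cI$, and $E(a'u_t)^4\le C\|a\|^4$ for all $a$.

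(ii) $\max_{l,t}\|X_{l,t}\|=o(s)$, $\max_t(P_2)_{tt}\to0$, and $\rho\max_t\|f_t\|\to0$.

For the default projection, $(P_2)_{tt}\le\sqrt n\sum_l\|X_{l,t}\|^2/\sum_l\|X_l\|_F^2$. Part (ii) therefore holds if the regressors and factors are bounded.

## 4. Limiting distribution

Let $Z_l=Z_l(\Lambda,F)$, $D_{lm}=\langle Z_l,X_m\rangle/s^2$ and $g_l=\langle Z_l,U\rangle/s$.

**Theorem 4.1.** *Under Assumptions 3.1–3.4, $\|D^{-1}\|=O(1)$, $Eg=0$, $E\|g\|^2=O(1)$, and*

$$\sqrt{NT}(\widehat\beta-\beta_0)=D^{-1}g+O_P(\rho).$$

**Remark 4.1.** The leading term is exactly normal for Gaussian errors. Otherwise, any central limit theorem for weighted sums of the $u_{it}$ can be applied. By comparison, Bai and Liao (2017) require sparsity, separation of small from large covariances, no serial correlation, $N\log^3N=o(T^2)$ and $T=o(N^2)$.

Let $\widehat Z_l$ be the instruments of the last iteration. Define $\widehat D_{lm}=\langle\widehat Z_l,X_m\rangle/s^2$ and

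$$\widehat g_t=\big(\widehat Z_{l,t}'[Y-X(\widehat\beta)]_t/s\big)_{l\le d},\qquad \widehat V=\widehat D^{-1}\Big(\sum_t\widehat g_t\widehat g_t'\Big)(\widehat D^{-1})'.$$

**Theorem 4.2.** *Under Assumptions 3.1–3.5,*

$$\widehat V^{-1/2}\sqrt{NT}(\widehat\beta-\beta_0)\to^d\mathcal N(0,I_d).$$

The cross-sectional covariance may differ in every period. Transposing the panel gives the corresponding result for independent units with unrestricted weak serial correlation, using standard errors clustered by unit.

## 5. Efficiency without sparsity

### 5.1. The lower bound

We evaluate estimators at the following *baseline model*. The regressors are nonrandom, with $\|X_l\|_F\le Cs$. The $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$, and the eigenvalues of $\Sigma_u$ lie in $[c,C]$. The effects are

$$\Lambda=\bar\Lambda+H,\qquad F=\bar F+G.$$

The means $(\bar\Lambda,\bar F)$ satisfy Assumption 3.2. The rows of $H$ and $G$ are i.i.d. $\mathcal N(0,C_\Lambda)$ and $\mathcal N(0,C_F)$, for fixed positive semidefinite matrices $C_\Lambda$ and $C_F$. The matrices $H$, $G$ and $U$ are independent, and the limit (1.4) exists.

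We allow $C_F\ne0$ only if $N=O(T)$, and $C_\Lambda\ne0$ only if $T=O(N)$. These are the cases in which biases of order $1/N$ and $1/T$, respectively, matter.

Fix any small $\varepsilon>0$. Let $\mathcal S$ be any nonrandom set of loading–factor pairs that, with probability approaching one, contains all pairs within operator norm distance one of the baseline $(\Lambda,F)$. Let $\mathcal P$ consist of the parameter points $\vartheta=(\beta,\Lambda,F,\Omega)$ of model (1.1), with Gaussian errors, such that

$$\|\beta-\beta_0\|\le\varepsilon,\qquad(\Lambda,F)\in\mathcal S,\qquad\|\Omega-I_T\otimes\Sigma_u\|\le\varepsilon.$$

When $C_\Lambda=0$, we further restrict $\mathcal P$ to matrices $\Omega=I_T\otimes\Sigma$. This is the error model of Bai and Liao (2017) with sparsity removed.

Let $\varphi_M$ truncate each coordinate of a vector to $[-M,M]$. Call an estimator $\widetilde\beta$ *centered* if

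$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\vartheta\in\mathcal P}\big\|E_\vartheta\,\varphi_M\big(s(\widetilde\beta-\beta)\big)\big\|=0.$$

Any estimator that is asymptotically normal with mean zero along every sequence in $\mathcal P$ is centered.

**Theorem 5.1.** *(i) Suppose $\widetilde\beta$ is centered and $\sqrt{NT}(\widetilde\beta-\beta_0)\to^d\zeta$ in the baseline model, with $E\|\zeta\|^2<\infty$. Then $\Gamma_*$ is nonsingular and $E\zeta\zeta'\ge\Gamma_*^{-1}$.*

*(ii) Suppose $N=o(T)$ and $\Gamma_*$ is nonsingular. Let $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. Then every estimator satisfies*

$$\liminf_{n\to\infty}\sup_{\vartheta\in\mathcal P}E_\vartheta\,\ell\big(\sqrt{NT}(\widetilde\beta-\beta)\big)\ge E\,\ell\big(\mathcal N(0,\Gamma_*^{-1})\big).$$

### 5.2. Attaining the bound

For a working covariance matrix $\Sigma$, let $\widehat\beta(\Sigma)$ be Algorithm A applied to $\Sigma^{-1/2}Y$ and $\Sigma^{-1/2}X_l$. Take $\mathcal S$ small enough that Assumptions 3.2 and 3.3 hold on it. We need the projections to capture the conditional means:

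$$\|(I-P_1)\Sigma_u^{-1/2}\bar\Lambda\|=o(\sqrt N),\qquad\|(I-P_2)\bar F\|=o(\sqrt T). \tag{5.1}$$

**Theorem 5.2.** *Suppose (5.1) holds, and the transformed regressors satisfy Assumptions 3.3 and 3.4.*

*(i) The estimator $\widehat\beta(\Sigma_u)$ is centered. In the baseline model,*

$$\sqrt{NT}\big(\widehat\beta(\Sigma_u)-\beta_0\big)\to^d\mathcal N(0,\Gamma_*^{-1}).$$

*(ii) If $C_\Lambda=0$ and $N=O(T)$, part (i) holds with $P_1=I_N$ and with the term $\sqrt{k_1/T}$ deleted from $\rho$.*

**Remark 5.1.** Suppose $\bar F=\sum_lX_l'w_l/N+o(\sqrt T)$ with $\|w_l\|=O(\sqrt N)$, so that $\bar F$ is close to a weighted cross-sectional average of the regressors. Then the second condition in (5.1) follows from $\eta\to0$. Likewise, the first holds for weighted time averages. This covers conditional means that are linear in strong factors and loadings of the regressors. Other known directions can be added to the ranges of $P_1$ and $P_2$.

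Theorem 5.2 concerns an estimator that remains centered when its working covariance is wrong and is efficient when it is right. If $N=o(T)$, the working covariance can be learned without any structure.

Suppose a further block of $T_0$ periods is available, with $N=o(T_0)$ and $T_0=o(T)$. The block has the same $(\beta_0,\Lambda,\Sigma_u)$, has i.i.d. Gaussian errors, is independent of the main sample, and satisfies Assumptions 3.2 and 3.3. Run Algorithm A on it, with $P_1=I_N$ and the default $P_2$, to obtain $\check\beta$. Let $\check E=\check Y-\check X(\check\beta)$ be the residual matrix of this block, and let $\check L$ contain its $r$ leading left singular vectors. Define

$$\widehat\Sigma=M_{\check L}\check E\check E'M_{\check L}/T_0+P_{\check L}.$$

No entry is thresholded.

**Theorem 5.3.** *Let $N=o(T)$ and $P_1=I_N$, and suppose the conditions of Theorem 5.2 hold. In the baseline model,*

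$$\sqrt{NT}\big(\widehat\beta(\widehat\Sigma)-\beta_0\big)\to^d\mathcal N(0,\Gamma_*^{-1}).$$

If the entries of $X_l$ and $\bar F$ are bounded, setting aside $o(T)$ periods leaves $\Gamma_*$ unchanged.

### 5.3. The value of sparsity

For $C_\Lambda=0$, write $A=A(\Sigma_u^{-1},\Lambda)$ and suppose the following limits exist:

$$\Sigma_{\bar F}=\lim\frac{\bar F'\bar F}T,\qquad\Psi_{lm}=\lim\frac{\bar F'X_l'AX_m\bar F}{NT^2},\qquad(\Gamma_0)_{lm}=\lim\frac{\operatorname{tr}(X_l'AX_m)}{NT}.$$

**Corollary 5.1.** *If $C_\Lambda=0$, then*

$$(\Gamma-\Gamma_*)_{lm}=\operatorname{tr}\Big[\Psi_{lm}\big\{\Sigma_{\bar F}^{-1}-(\Sigma_{\bar F}+C_F)^{-1}\big\}\Big].$$

*This matrix is positive semidefinite. For $r=1$, equation (1.5) holds with $\pi=\Sigma_{\bar F}/(\Sigma_{\bar F}+C_F)$.*

Sparsity thus contributes nothing to $\Gamma$ if the regressors reveal the factors, so that $C_F=0$. It also contributes nothing if the factors enter the regressors only through the loadings $\Lambda$, so that $\Psi_{lm}=0$.

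For a contrasting example, let $d=r=1$, $\Sigma_u=I$, let all loadings equal one, and set

$$X_{it}=\gamma_i\chi_t+\sigma\nu_{it},\qquad f_t=\sqrt\pi\,\chi_t+\sqrt{1-\pi}\,\psi_t,\qquad0<\pi<1.$$

Here $\gamma_i=(-1)^i$, and $\chi_t$, $\psi_t$ and $\nu_{it}$ are independent standard normal variables. Conditionally on $(\chi,\nu)$, we have $\Gamma=\sigma^2+1-\pi$ and $\Gamma_*=\sigma^2$. The ratio is unbounded as $\sigma\to0$.

**Remark 5.2.** If $\Gamma\ne\Gamma_*$, no estimator with limiting variance $\Gamma^{-1}$ is centered. The proof uses changes in $\Sigma_u$ of rank at most $2r$. With bounded regressors and loadings, their entries are $O(1/\sqrt{NT})$. They preserve bounded absolute row sums and lie far below the usual threshold of order $\sqrt{\log N/T}$.

**Corollary 5.2.** *Let $d=1$.*

*(i) If $X_1=a\bar F'+\bar\Lambda v'$ for some matrices $a$ and $v$, no centered estimator has a baseline limiting distribution with finite variance.*

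*(ii) If $C_\Lambda=0$ and $X_1=a\bar F'$, there is $c>0$ such that every estimator satisfies*

$$\liminf_{n\to\infty}\sup_{\vartheta\in\mathcal P}P_\vartheta\big(|\widetilde\beta-\beta|\ge c/N\big)\ge1/2.$$

Part (ii) covers a treatment given to one group from one date onward. For this design the term $1/N$ cannot be removed from the rate, even when $\Gamma>0$.

Part (i) shows that the general form of Assumption 3.3 cannot be replaced by the form with $L=\Lambda$ when both kinds of correlation are allowed. Take $r=1$, $N=T$, $C_\Lambda=C_F=1$, and sign vectors $a\perp\bar\Lambda$ and $v\perp\bar F$. The two nonzero squared singular values of $M_\Lambda X_1/s$ converge to $1$ and $1/2$. The weaker condition therefore holds, although $\Gamma_*=0$.

## 6. Conclusion

Sparsity of the error covariance does more than make a large matrix estimable. It separates the unpredictable part of the factors from the idiosyncratic errors, and the information this supplies is $\Gamma-\Gamma_*$. Under non-collinearity, it is not needed for the $\sqrt{NT}$ rate or for correct centering.

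Our results assume strong factors, a known $r$ and strictly exogenous regressors. When $N$ and $T$ are comparable, we attain the bound with a correct working covariance. We have not determined the further cost of learning an unrestricted weight matrix in that case, nor studied finite-sample performance.

## Appendix A. Proofs

### A.1. Notation

We repeatedly use the following fact. If $\Xi$ is a random $N\times T$ matrix with $\|E\operatorname{vec}\Xi\,(\operatorname{vec}\Xi)'\|\le C$, then for nonrandom $B_1$ and $B_2$,

$$E\|B_1\Xi B_2\|_F^2\le C\|B_1\|_F^2\|B_2\|_F^2. \tag{A.1}$$

Write $\Lambda F'=sL_0BR_0'$, where $L_0$ and $R_0$ have orthonormal columns. The singular values of the $r\times r$ matrix $B$ are bounded away from zero and infinity.

For a candidate slope $b$, put $\delta=\beta_0-b$, $\tau=s\|\delta\|$ and $V=U+X(\delta)$. Let $(\widehat L,\widehat R)$ be the leading singular vectors of $Y-X(b)=\Lambda F'+V$. Put

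$$x_l=X_l/s,\qquad z_l=Z_l/s,\qquad\widehat z_l=Z_l(\widehat L,\widehat R)/s.$$

Let $\mathcal B=\{b:\|\delta\|\le n^{-1/4}\}$. The symbol $\lesssim$ denotes an inequality that holds with probability approaching one, simultaneously for all $b\in\mathcal B$, up to an $O_P(1)$ factor independent of $b$.

A *piece* is a triple $(x,K_1,K_2)$ equal to either $(X_l^P/s,K(P_1),K(P_2))$ or $(X_l^Q/s,K(Q_1),K(Q_2))$. We ignore pieces with $x=0$. Let $\kappa_j$ be $k(P_j)$ or $k(Q_j)$ accordingly. Every piece satisfies $\|x\|_F\le C$ and

$$K_1^{1/2}x=x=xK_2^{1/2},\qquad\frac{\kappa_1}NI\le K_1\le I,\qquad\frac{\kappa_2}TI\le K_2\le I,\qquad\operatorname{tr}K_j\le2\kappa_j.$$

Define $M_1=M_{K_1^{1/2}L_0}$ and $M_2=M_{K_2^{1/2}R_0}$. Define $\widehat M_1$ and $\widehat M_2$ in the same way from $\widehat L$ and $\widehat R$. Since $A(K,L)=K^{1/2}M_{K^{1/2}L}K^{1/2}$, the piece contributes

$$K_1^{1/2}\widehat M_1x\widehat M_2K_2^{1/2}$$

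to $\widehat z_l$. Put $\Phi_j=\widehat M_j-M_j$ and $\theta_j=\|\Phi_j\|\le1$. Each $\Phi_j$ has rank at most $2r$.

Finally, set

$$q_1=\sqrt{\kappa_1/T}+N^{-1/2},\qquad q_2=\sqrt{\kappa_2/N}+T^{-1/2},$$

$$p_1=q_1+\tau/\sqrt T,\qquad p_2=q_2+\tau/\sqrt N,\qquad\omega(b)=\rho(1+\tau)+\tau^2/s.$$

For a $P$-piece, $q_j\le\rho$. For a $Q$-piece, $\kappa_j\le dn$, so $q_j\le C$, while $\|x\|\le\eta$. In both cases $q_j\le C$ and $\|x\|q_j\le C\rho$. Expanding $p_1p_2$ gives

$$\|x\|(p_1+p_2+p_1p_2)+(1+\tau)/\sqrt n\le C\omega(b). \tag{A.2}$$

### A.2. Estimation error of the instruments

Assumptions 3.1–3.4 are maintained in this subsection.

**Lemma A.1.** *With probability approaching one, for all $b\in\mathcal B$, the column spaces of $\widehat L$ and $\widehat R$ are those of $L_0+\Delta_1$ and $R_0+\Delta_2$, where $\|\Delta_j\|\le C\|V\|/s$. For each piece,*

$$\|K_1^{1/2}\Delta_1\|\lesssim\frac{p_1}{\sqrt N},\qquad\|K_2^{1/2}\Delta_2\|\lesssim\frac{p_2}{\sqrt T},\qquad\theta_j\lesssim\frac{p_j}{\sqrt{\kappa_j}}\le\frac{2(1+\tau)}{\sqrt n}.$$

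**Proof.** Uniformly on $\mathcal B$, $\|V\|/s=o_P(1)$. Let $\widehat S$ be the diagonal matrix of the $r$ leading singular values. Then

$$\widehat L\widehat S=sL_0BR_0'\widehat R+V\widehat R,\qquad\widehat R\widehat S=sR_0B'L_0'\widehat L+V'\widehat L.$$

Weyl's inequality gives $\|\widehat S^{-1}\|\le C/s$. The first equation then gives $\|(BR_0'\widehat R)^{-1}\|\le C$, and the second gives $\|M_{R_0}\widehat R\|\le C\|V\|/s$. We may therefore take

$$\Delta_1=V\widehat R\,(sBR_0'\widehat R)^{-1}. \tag{A.3}$$

Writing $\widehat R=R_0R_0'\widehat R+M_{R_0}\widehat R$, we obtain

$$s\|K_1^{1/2}\Delta_1\|\lesssim\|K_1^{1/2}UR_0\|+\|K_1^{1/2}U\|\,\|U\|/s+\tau.$$

The first term is $O_P(\sqrt{\kappa_1})$ by (A.1). If $N\le T$, the second is at most $\|U\|^2/s=O_P(\sqrt{T/N})$. If $T\le N$, then $\|K_1^{1/2}U\|=O_P(\sqrt{\kappa_1T})$ by (A.1), so the second term is $O_P(\sqrt{\kappa_1})$. The sum is thus $\lesssim\sqrt T\,p_1$, which proves the first bound.

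The projections $M_1$ and $\widehat M_1$ have equal rank, so $\theta_1=\|\widehat M_1(I-M_1)\|$. Moreover,

$$\widehat M_1K_1^{1/2}L_0=-\widehat M_1K_1^{1/2}\Delta_1, \tag{A.4}$$

and the smallest singular value of $K_1^{1/2}L_0$ is at least $\sqrt{\kappa_1/N}$. Hence $\theta_1\le\sqrt{N/\kappa_1}\,\|K_1^{1/2}\Delta_1\|$. Transposition gives the bounds for $j=2$. □

**Lemma A.2.** *There is a nonrandom seminorm $|\cdot|_*$ on $N\times T$ matrices, with $E|\Xi|_*^2=O(1)$ for every $\Xi$ as in (A.1), such that:*

*(i) $|\langle\widehat z_l-z_l,\Xi\rangle|\lesssim\omega(b)|\Xi|_*$, simultaneously for all matrices $\Xi$;*

*(ii) $|\langle\widehat z_l,\Lambda F'\rangle|\lesssim\omega(b)$;*

*(iii) $\|\widehat z_l-z_l\|_F\lesssim(1+\tau)/\sqrt n$;*

*(iv) $\|\widehat z_l'\Lambda\|_F\lesssim\omega(b)$.*

**Proof.** It suffices to treat one piece and then sum.

(i) Put $\widetilde\Xi=K_1^{1/2}\Xi K_2^{1/2}$. The piece contributes

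$$\langle\Phi_1xM_2+M_1x\Phi_2+\Phi_1x\Phi_2,\ \widetilde\Xi\rangle.$$

By Lemma A.1, the third term is at most

$$\sqrt{2r}\,\theta_1\theta_2\|x\|\,\|\widetilde\Xi\|_F\lesssim\|x\|p_1p_2\left[\frac{\|\widetilde\Xi\|_F}{\sqrt{\kappa_1\kappa_2}}\right].$$

The first term equals $\langle\Phi_1,\Upsilon\rangle$, where $\Upsilon=\widetilde\Xi M_2x'$. With $\Pi_1=I-M_1$, decompose

$$\Phi_1=\Phi_1\Pi_1+\Pi_1\Phi_1M_1+M_1\Phi_1M_1. \tag{A.5}$$

The last matrix equals $-M_1(I-\widehat M_1)M_1$, whose norm is $\theta_1^2$. Therefore

$$|\langle\Phi_1,\Upsilon\rangle|\le\sqrt{2r}\left\{\theta_1\sqrt{\kappa_1}\|x\|\left[\frac{\|\Upsilon\Pi_1\|_F}{\sqrt{\kappa_1}\|x\|}\right]+\theta_1\Big[\|\Pi_1\Upsilon\|_F\Big]+\theta_1^2\sqrt{\kappa_1}\left[\frac{\|\Upsilon\|_F}{\sqrt{\kappa_1}}\right]\right\}.$$

The first coefficient is $\lesssim\|x\|p_1$, and the second is $\lesssim(1+\tau)/\sqrt n$. Since $\theta_1\le1$, the third satisfies

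$$\theta_1^2\sqrt{\kappa_1}\lesssim\theta_1p_1\le\theta_1q_1+\tau/\sqrt n\lesssim(1+\tau)/\sqrt n.$$

The term $\langle M_1x\Phi_2,\widetilde\Xi\rangle$ is handled by transposition.

By (A.2), all the coefficients are $\lesssim\omega(b)$. Each expression in square brackets is a nonrandom seminorm of $\Xi$, and has bounded second moment by (A.1). Define $|\Xi|_*$ as the sum of these expressions and their transposed counterparts over all pieces.

(ii) By (A.4) and its counterpart for $R_0$, the piece contributes

$$s\big\langle x,\ \widehat M_1K_1^{1/2}\Delta_1B\Delta_2'K_2^{1/2}\widehat M_2\big\rangle.$$

The second matrix has rank at most $r$. By Lemma A.1 the contribution is $\lesssim\|x\|p_1p_2$ in absolute value, and (A.2) applies.

(iii) The piece contributes at most $(\theta_1+\theta_2)\|x\|_F$.

(iv) By (A.4), the piece contributes at most $C\sqrt N\|x\|\,\|K_1^{1/2}\Delta_1\|\lesssim\|x\|p_1$. □

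**Lemma A.3.** *Let $\widehat D(b)_{lm}=\langle\widehat z_l,x_m\rangle$. With probability approaching one, $\alpha'\widehat D(b)\alpha\ge c\|\alpha\|^2$ for all $\alpha$ and all $b\in\mathcal B$. The same bound holds for $D$ when $n$ is large.*

**Proof.** For a piece, write $A_1=A(K_1,\widehat L)$ and $A_2=A(K_2,\widehat R)$. The matrix

$$A_1xA_2-x=(A_1-K_1)xA_2+x(A_2-K_2) \tag{A.6}$$

has rank at most $2r$ and norm at most $2\|x\|$. The same is true of $\widehat M_1x\widehat M_2-x$, where from now on $\widehat M_1$ and $\widehat M_2$ are those of the $P$-pieces.

We have $\langle x_l^P,x_m^Q\rangle=0$ and $\|x_l^Q\|\le\eta$. It follows that $\widehat D(b)_{lm}$ and $\langle\widehat M_1x_l\widehat M_2,x_m\rangle$ both equal

$$\langle\widehat M_1x_l^P\widehat M_2,x_m^P\rangle+\langle x_l^Q,x_m^Q\rangle+O(\eta).$$

Consequently,

$$\alpha'\widehat D(b)\alpha\ge\|\widehat M_1X(\alpha)\widehat M_2\|_F^2/s^2-C\eta\|\alpha\|^2,$$

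and Assumption 3.3 gives the claim. If $P_1=I_N$, then $\|\widehat M_1-M_\Lambda\|\le\|\Delta_1\|=o_P(1)$ uniformly on $\mathcal B$, so the form with $L=\Lambda$ suffices. For $D$, repeat the argument with $(L_0,R_0)$ in place of $(\widehat L,\widehat R)$. □

### A.3. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The claims about $D$ and $g$ follow from Lemma A.3 and $\|z_l\|_F\le C$.

The initial rate is known (Moon and Weidner, 2015), and we include the short argument. Let $(b_0,\widehat\Theta)$ be the least squares solution, and put $\Xi=X(\beta_0-b_0)+\Lambda F'-\widehat\Theta$. Project off $\Lambda$ on the left and the row space of $\widehat\Theta$ on the right. Assumption 3.3 gives $\|\Xi\|_F\ge cs\|b_0-\beta_0\|$, and hence $\|\Lambda F'-\widehat\Theta\|_F\le C\|\Xi\|_F$. Since $\|\Xi+U\|_F\le\|U\|_F$,

$$\|\Xi\|_F^2\le2|\langle\Xi,U\rangle|\le C\|\Xi\|_F\Big(\max_l|\langle x_l,U\rangle|+\|U\|\Big).$$

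Thus $\|b_0-\beta_0\|=O_P(n^{-1/2})$, and $b_0\in\mathcal B$ with probability approaching one.

One iteration maps $b$ to $b^+$, where

$$s(b^+-\beta_0)=\widehat D(b)^{-1}\big(g_l+\langle\widehat z_l-z_l,U\rangle+\langle\widehat z_l,\Lambda F'\rangle\big)_{l\le d}. \tag{A.7}$$

On $\mathcal B$ we have $\tau^2/s\le n^{-1/4}\tau$. Lemmas A.2 and A.3 therefore give a random variable $\xi=O_P(1)$, not depending on $b$, such that

$$\tau(b^+)\le\xi\{1+(\rho+n^{-1/4})\tau(b)\},\qquad b\in\mathcal B. \tag{A.8}$$

With probability approaching one, $\xi(\rho+n^{-1/4})\le1/2$ and $2\xi\le sn^{-1/4}$. All iterates then remain in $\mathcal B$, and $\tau(b_j)\le2\xi+2^{-j}s$.

Hence $\tau(b_{J-1})=O_P(1)$ and $\omega(b_{J-1})=O_P(\rho)$. Lemma A.2(iii) gives $\widehat D-D=O_P(n^{-1/2})$. Evaluating (A.7) at $b_{J-1}$ completes the proof. □

**Proof of Theorem 4.2.** We first show that $\max_t\|z_{l,t}\|\to0$. The $t$th column of the $P$-contribution has norm at most $C\{(P_2)_{tt}+k_2/T\}^{1/2}$. This tends to zero because $k_2/T\le\max_t(P_2)_{tt}+1/T$. By (A.6), the $t$th column of the $Q$-contribution has norm at most $\|x_{l,t}\|+C(P_2)_{tt}^{1/2}+2\eta$.

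Put $g_t^0=(z_{l,t}'u_t)_{l\le d}$, so that $g=\sum_tg_t^0$. Lemma A.3 implies $\|\sum_l\alpha_lz_l\|_F\ge c\|\alpha\|$. The eigenvalues of $\operatorname{var}(g)$ are thus bounded away from zero and infinity. Also,

$$\sum_tE\|g_t^0\|^4\le C\max_{l,t}\|z_{l,t}\|^2\to0.$$

Lyapunov's theorem gives $\operatorname{var}(g)^{-1/2}g\to^d\mathcal N(0,I)$. Chebyshev's inequality gives $\sum_tg_t^0g_t^{0\prime}=\operatorname{var}(g)+o_P(1)$.

It remains to prove $\sum_t\|\widehat g_t-g_t^0\|^2=o_P(1)$. The $l$th coordinate of $\widehat g_t-g_t^0$ is

$$(\widehat z_{l,t}-z_{l,t})'u_t+\widehat z_{l,t}'\Lambda f_t+\widehat z_{l,t}'[X(\beta_0-\widehat\beta)]_t.$$

For the first term, let $\mathsf S$ be a $T\times T$ diagonal matrix of independent random signs, independent of $U$. By Lemma A.2(i),

$$\sum_t\{(\widehat z_{l,t}-z_{l,t})'u_t\}^2=E_{\mathsf S}\langle\widehat z_l-z_l,U\mathsf S\rangle^2\le O_P(\rho^2)\,E_{\mathsf S}|U\mathsf S|_*^2=O_P(\rho^2),$$

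because $U\mathsf S$ satisfies the condition for (A.1).

The sum of squares of the second term is at most $\|\widehat z_l'\Lambda\|_F^2\max_t\|f_t\|^2$, which is $o_P(1)$ by Lemma A.2(iv). That of the third is at most $\max_t\|\widehat z_{l,t}\|^2\|X(\beta_0-\widehat\beta)\|_F^2$, which is $o_P(1)$ by Lemma A.2(iii) and Theorem 4.1. □

### A.4. Proof of Theorem 5.1

**Lemma A.4.** *Let $a$ ($N\times r$) and $v$ ($T\times r$) be nonrandom, with $\|a\|\le C\sqrt N$ and $\|v\|\le C\sqrt T$. Let $Y$ follow the baseline model, and let $W$ be one of $X_l$, $a\bar F'$ and $\bar\Lambda v'$. Let $c_W$ be the $l$th unit vector in the first case and zero otherwise.*

*There is $h_0>0$ such that, for $|h|\le h_0$, the law of $Y+hW/s$ is within $o(1)$ in total variation of a mixture of points of $\mathcal P$ that all have slope $\beta_0+hc_W/s$.*

**Proof.** For $W=X_l$, condition on $(H,G)$.

For $W=a\bar F'$, define

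$$\Lambda_h=\Lambda+ha/s,\qquad\Sigma_h=\Sigma_u+\Lambda C_F\Lambda'-\Lambda_hC_F\Lambda_h'. \tag{A.9}$$

The event $\|\Lambda\|\le C\sqrt N$ has probability approaching one. On it, for small $h_0$,

$$\|\Sigma_h-\Sigma_u\|\le C|h|\,\|C_F\|\sqrt{N/T}\le\varepsilon,$$

and $\Sigma_h$ is positive definite. Generate $Y_h=X(\beta_0)+\Lambda_hF'+U_h$, where the columns of $U_h$ are i.i.d. $\mathcal N(0,\Sigma_h)$ given $(H,G)$. Since $\|\Lambda_h-\Lambda\|\to0$, the conditional model given $(H,G)$ belongs to $\mathcal P$ with probability approaching one.

Given $H$ alone, $Y_h$ is Gaussian with mean $X(\beta_0)+\Lambda\bar F'+ha\bar F'/s$. Its columns are independent, with covariance

$$\Lambda_hC_F\Lambda_h'+\Sigma_h=\Lambda C_F\Lambda'+\Sigma_u.$$

This is exactly the law of $Y+hW/s$ given $H$.

For $W=\bar\Lambda v'$, use

$$F_h=F+hv/s,\qquad\Omega_h=I_T\otimes\Sigma_u+(FC_\Lambda F'-F_hC_\Lambda F_h')\otimes I_N,$$

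and condition on $G$. With probability approaching one, the change in covariance has norm at most $C|h|\,\|C_\Lambda\|\sqrt{T/N}$. It is zero when $C_\Lambda=0$. The same argument applies. □

**Proof of part (i).** Write $\bar A=A(\Sigma_u^{-1},\bar\Lambda)$. We have

$$X_l=\Sigma_u\bar AX_lM_{\bar F}+a_l\bar F'+\bar\Lambda v_l', \tag{A.10}$$

where

$$a_l=X_l\bar F(\bar F'\bar F)^{-1},\qquad v_l'=(\bar\Lambda'\Sigma_u^{-1}\bar\Lambda)^{-1}\bar\Lambda'\Sigma_u^{-1}X_lM_{\bar F}.$$

These matrices satisfy the bounds in Lemma A.4.

For each of the $3d$ directions $W\in\{X_l,\ a_l\bar F',\ \bar\Lambda v_l'\}$, put $S_W=\langle\Sigma_u^{-1}W,U\rangle/s$. This variable is normal, with mean zero and bounded variance $\sigma_W^2$. Shifting $U$ by $hW/s$ has likelihood ratio $\exp(hS_W-h^2\sigma_W^2/2)$, which is bounded in $L^2$.

Pass to a subsequence along which $s(\widetilde\beta-\beta_0)$ and all the $S_W$ converge jointly in distribution, and all the $\sigma_W^2$ converge. Keep the symbols $S_W$ and $\sigma_W^2$ for the limits. Lemma A.4 and the centering of $\widetilde\beta$ give

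$$\lim_{M\to\infty}E\big[\varphi_M(\zeta-hc_W)\exp(hS_W-h^2\sigma_W^2/2)\big]=0,\qquad|h|\le h_0.$$

By dominated convergence, $E[\zeta\exp(hS_W-h^2\sigma_W^2/2)]=hc_W$. Since $\zeta\in L^2$ and $S_W$ is normal, we may differentiate at $h=0$. This gives $E\zeta S_W=c_W$.

Put $S_l^*=S_{X_l}-S_{a_l\bar F'}-S_{\bar\Lambda v_l'}$, so that $E\zeta S^{*\prime}=I_d$. By (A.10), $S_l^*$ is the limit of $\langle\bar AX_lM_{\bar F},U\rangle/s$. Since $\bar A\Sigma_u\bar A=\bar A$, we have $\operatorname{var}(S^*)=\Gamma_*$. It follows that $\Gamma_*$ is nonsingular and

$$E\zeta\zeta'-\Gamma_*^{-1}=E(\zeta-\Gamma_*^{-1}S^*)(\zeta-\Gamma_*^{-1}S^*)'\ge0.\qquad\square$$

**Proof of part (ii).** Here $C_\Lambda=0$. For $h\in\mathbb R^d$, put $a(h)=\sum_lh_la_l$ and $v(h)=\sum_lh_lv_l$. Take slope $\beta_0+h/s$, loadings $\Lambda_h=\Lambda-a(h)/s$, factors $F-v(h)/s$, and $\Sigma_h$ as in (A.9). Because $N/T\to0$, for each fixed $h$ this point belongs to $\mathcal P$ with probability approaching one.

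After integrating over $G$, the columns of the data are independent normal vectors. Their covariance $\Sigma_y=\Lambda C_F\Lambda'+\Sigma_u$ does not depend on $h$. By (A.10), the mean of the data is

$$X(\beta_0)+\Lambda\bar F'+\Sigma_u\bar AX(h)M_{\bar F}/s+a(h)v(h)'/s^2.$$

The last term has Frobenius norm $O(1/s)$. Since $\Lambda'\bar A=0$, we have $\Sigma_y^{-1}\Sigma_u\bar A=\bar A$. The log likelihood ratio is therefore

$$\sum_lh_l\langle\bar AX_lM_{\bar F},U\rangle/s-h'\Gamma_*h/2+o_P(1).$$

The family is thus locally asymptotically normal with information $\Gamma_*$. For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that

$$\sup_{I\subset\mathbb R^d\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}E_h\,\ell\big(s(\widetilde\beta-\beta_0)-h\big)\ge E\,\ell\big(\mathcal N(0,\Gamma_*^{-1})\big).$$

Since $\ell$ is bounded, each risk on the left is at most the supremum over $\mathcal P$ plus $o(1)$. □

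### A.5. Proofs of Theorems 5.2 and 5.3

**Lemma A.5.** *Suppose Assumptions 3.1–3.3 hold, the $u_t$ are i.i.d. Gaussian, $N=O(T)$, $P_1=I_N$, and $\rho'=\eta+\sqrt{k_2/N}\to0$. Then the conclusions of Theorem 4.1 hold with remainder $O_P(\rho')$.*

**Proof.** We still have $q_j\le C$, and now $n^{-1/2}\le C\rho'$. Inequality (A.2) holds with $\rho'$ in place of $\rho$, except for the term $\|x\|p_1$ of a $P$-piece.

In (A.7), that term arises only from the first matrix in (A.5), through $\langle\Phi_1\Pi_1,\Upsilon\rangle$ with $\Xi=U$. This quantity is $\lesssim p_1\lesssim1+\tau/\sqrt n$. Thus (A.8) holds with $\rho'$, and $\tau(b_{J-1})=O_P(1)$ as before.

We now bound the same quantity more closely at $b_{J-1}$. Since $K_1=I$, (A.4) gives $\Phi_1\Pi_1=-\widehat M_1\Delta_1L_0'$. Hence

$$\langle\Phi_1\Pi_1,\Upsilon\rangle=-\langle\widehat M_1\Delta_1,Uw\rangle,\qquad w=A(K_2,R_0)x'L_0.$$

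Here $\|w\|\le C$ and $R_0'w=0$. By (A.3), $\Delta_1=UR_0B^{-1}/s+O_P(1/n)$. Also, $\|\Delta_1\|$ and $\theta_1$ are $O_P(n^{-1/2})$, and $\|Uw\|=O_P(\sqrt n)$. Therefore

$$\langle\Phi_1\Pi_1,\Upsilon\rangle=-s^{-1}\langle M_1UR_0B^{-1},Uw\rangle+O_P(n^{-1/2}).$$

The Gaussian matrices $UR_0$ and $Uw$ are independent, because $R_0'w=0$. The first term on the right thus has mean zero and variance $O(1/T)$. □

Theorem 4.1 and Lemma A.5 hold along every sequence satisfying their assumptions. For Gaussian errors they are therefore uniform once the constants are fixed. We may apply them conditionally on $(H,G)$ or on an independent sample.

**Proof of Theorem 5.2.** At every point of $\mathcal P$, the term $D^{-1}g$ is normal with mean zero. Since $\varphi_M$ is odd, bounded and Lipschitz, the estimator is centered. This uses Theorem 4.1 in case (i) and Lemma A.5 in case (ii).

Now consider the baseline model. After the transformation we may take $\Sigma_u=I$. Let $K_j=K(P_j)$. If $C_F\ne0$, then $k_2=o(N)=o(T)$, so

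$$\|K_2^{1/2}G\|=O_P(\sqrt{k_2})=o_P(\sqrt T).$$

Together with (5.1), this shows that both $K_2^{1/2}F$ and $K_2F$ equal $\bar F+o_P(\sqrt T)$. Hence $A(K_2,F)=K_2-P_{\bar F}+o_P(1)$ in operator norm. Likewise, $A(K_1,\Lambda)=K_1-P_{\bar\Lambda}+o_P(1)$.

The $P$-contribution to $z_l$ is therefore $M_{\bar\Lambda}x_l^PM_{\bar F}+o_P(1)$ in Frobenius norm. By (A.6), the $Q$-contribution is within $O(\eta)$ of $x_l^Q$, and so is $M_{\bar\Lambda}x_l^QM_{\bar F}$. Thus

$$\|z_l-M_{\bar\Lambda}x_lM_{\bar F}\|_F=o_P(1). \tag{A.11}$$

Both $D$ and $\operatorname{var}(g\mid H,G)$ converge in probability to $\Gamma_*$, which is nonsingular by Lemma A.3. Since $g$ is conditionally normal, the limit follows. □

**Proof of Theorem 5.3.** On the additional block, Theorem 4.1 gives $\|\check X(\check\beta-\beta_0)\|=O_P(1)$. Lemma A.1, with $K_1=I$, gives

$$\|M_{\check L}-M_\Lambda\|=O_P(T_0^{-1/2}+N^{-1})=o_P(N^{-1/2}).$$

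Hence $\|M_{\check L}\Lambda\check F'\|=o_P(\sqrt{T_0})$ and $\|M_{\check L}\check E-M_\Lambda\check U\|=o_P(\sqrt{T_0})$.

For Gaussian errors, $\|\check U\check U'/T_0-\Sigma_u\|=O_P(\sqrt{N/T_0})$ (Vershynin, 2018, Theorem 4.7.1). It follows that

$$\|\widehat\Sigma-(M_\Lambda\Sigma_uM_\Lambda+P_\Lambda)\|=o_P(1).$$

In particular, the eigenvalues of $\widehat\Sigma$ are bounded away from zero and infinity with probability approaching one. Multiplication by $\widehat\Sigma^{-1/2}$ then preserves Assumptions 3.1–3.4, up to constants.

Let $\Lambda_\perp$ be an orthonormal basis of the orthogonal complement of $\Lambda$. For any positive definite $\Sigma$,

$$A(\Sigma^{-1},\Lambda)=\Lambda_\perp(\Lambda_\perp'\Sigma\Lambda_\perp)^{-1}\Lambda_\perp',$$

because the two sides agree on the columns of $\Lambda$ and of $\Sigma\Lambda_\perp$. Therefore $\widehat A=A(\widehat\Sigma^{-1},\Lambda)$ satisfies $\|\widehat A-A\|=o_P(1)$.

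Conditionally on the additional block, apply Theorem 4.1 and the argument for (A.11) to the transformed data. Up to $o_P(1)$, the entries of $D$ and of the conditional variance of $g$ are, respectively,

$$\operatorname{tr}(x_l'\widehat Ax_mM_{\bar F})\qquad\text{and}\qquad\operatorname{tr}(x_l'\widehat A\Sigma_u\widehat Ax_mM_{\bar F}),$$

where $x_l$ refers to the untransformed regressor. Both converge to $(\Gamma_*)_{lm}$, because $A\Sigma_uA=A$. □

### A.6. Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** We have $\|X_lG\|_F=O_P(s)$ and $\|X_l\bar F\|_F=O(s\sqrt T)$. Hence $F'X_l'AX_mF/(NT^2)\to^P\Psi_{lm}$. Also $F'F/T\to^P\Sigma_{\bar F}+C_F$. Thus

$$\Gamma_{lm}=(\Gamma_0)_{lm}-\operatorname{tr}\big[\Psi_{lm}(\Sigma_{\bar F}+C_F)^{-1}\big],\qquad(\Gamma_*)_{lm}=(\Gamma_0)_{lm}-\operatorname{tr}\big[\Psi_{lm}\Sigma_{\bar F}^{-1}\big].$$

Both formulas follow. The difference is positive semidefinite because $\sum_{l,m}\alpha_l\alpha_m\Psi_{lm}$ and $\Sigma_{\bar F}^{-1}-(\Sigma_{\bar F}+C_F)^{-1}$ are. □

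**Proof of Corollary 5.2.** In part (i), $\bar AX_1M_{\bar F}=0$. Hence $\Gamma_*=0$, and Theorem 5.1(i) applies.

In part (ii), the bound on $\|X_1\|_F$ gives $\|a\|\le C\sqrt N$. Put $\delta=2c/N$. Compare the baseline with the model that has slope $\beta_0+\delta$, loadings $\Lambda-\delta a$, and the compensating covariance in (A.9). The change in covariance has norm at most $C\delta N$, which is below $\varepsilon$ for small $c$. Both points belong to $\mathcal P$ with probability approaching one.

After integrating over $G$, the two models have the same law. Their slopes differ by $2c/N$. Under at least one of them, any estimator errs by at least $c/N$ with probability at least $1/2$. □
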